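\documentclass[aps,manuscript,11pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\tl}{\tau_{\mathrm{light}}}
\newcommand{\tv}{\tau_{\mathrm{heavy}}}
\newcommand{\pc}{p_{\mathrm{coll}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Verification of Arbitrary Pure States from Their Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To verify a quantum state one needs copies of it and information about the
intended target. Often the only accessible information is a routine that
returns one amplitude at a time. In this setting Bennink showed how to estimate
the fidelity $F$ to precision $\epsilon$ from about $4\epsilon^{-2}(1-F)d\pc$
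copies, where $d$ is the dimension and $\pc$ is the collision probability of the
target. Here I remove the factor $d\pc$ from the number of copies without
computing more amplitudes. I then drop the assumption of anticoncentration and
determine the worst-case cost of verification, counting both copies and accesses
to the target. Estimating the fidelity with an arbitrary pure state costs
$\Theta(\sqrt{d/\log d})$ at fixed precision, and $\Theta(d^{1/3}\epsilon^{-4/3})$
if the target distribution can also be sampled. Distinguishing the exact target
from a distant state costs $\Theta(d^{1/3})$ in either model. The algorithms
process one copy at a time, whereas the lower bounds allow joint measurements
and adaptive queries. The hardest targets are neither sparse nor
anticoncentrated, so the gap between those two classes has no efficient general
solution in this model.
\end{abstract}

\maketitle

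\section{Introduction}

The quality of a prepared $n$-qubit state $\rho$ is usually reported as its
fidelity $F=\bra\tau\rho\ket\tau$ with a pure target $\tau$. Measuring $F$ has an
experimental cost, the number of copies of $\rho$ consumed. It also has a
classical cost, because something about $\tau$ must be calculated. For a neural
network wavefunction or a coherent thermal state, a single amplitude $\tau_x$ may
be easy to obtain (at least up to normalization) while a table of all $d=2^n$
amplitudes is out of reach. It is then natural to count both copies and
amplitudes.

Bennink's EVAQS algorithm \cite{Bennink} was designed for this situation. It
projects each copy onto a random two-dimensional ``snippet'' and compares the
result with two amplitudes of $\tau$. For pure states near the target with
well-spread error it uses about $4\epsilon^{-2}(1-F)d\pc$ copies, where
$\pc=\sum_x|\tau_x|^4$. This is efficient for anticoncentrated targets, but $d\pc$
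can be as large as $d$. Targets that are neither sparse nor anticoncentrated were
left as an open problem. Other methods do not settle it. Direct fidelity
estimation \cite{FL} needs the Pauli expansion of the target. Clifford shadows
\cite{HKP} use $O(\epsilon^{-2})$ copies but in general of order $d$ amplitudes.
The fan-out protocol of Park et al.~\cite{Park} is efficient for targets that
have little magic once their phases are removed. Huang, Preskill and Soleimanifar
\cite{HPS} certify almost all targets from polynomially many amplitudes and
single-qubit measurements. Later tests for typical targets tolerate constant
noise, given amplitudes in a second basis \cite{CLSW,CLS} or a full description
\cite{CB}. Gupta, He and O'Donnell \cite{GHO} certify every target, using a much
stronger oracle that returns the outcome probabilities of arbitrary single-qubit
measurements on any set of qubits. I know of no earlier method that handles every
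target with $o(d)$ computational-basis amplitudes.

In this paper I present three results. First, an extension of EVAQS to larger
snippets needs only $2\epsilon^{-2}(1-F)$ copies and no more amplitudes than the
original. Its variance is found exactly, for mixed states and at any fidelity.
Second, a filter makes an arbitrary target anticoncentrated. Together with
importance sampling it gives algorithms for all pure targets, with total cost of
order $\sqrt{d/\log d}$ or $d^{1/3}$ depending on the task and on whether
$|\tau_x|^2$ can be sampled. Third, these costs are optimal up to constant
factors among all quantum procedures.

Several ingredients are borrowed. Snippets and auxiliary importance samplers are
from \cite{Bennink}, and projections onto larger subspaces appear in
\cite{HPS,CLSW,AS}. Sampling a vector by its squared entries is standard in
classical simulation \cite{VdN,Tang}. The rate $d^{1/3}\epsilon^{-4/3}$ also
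arises from combining weighted and uniform samples in classical sum estimation
\cite{BT}, where the task is to find a normalization that is given here.
Chebyshev extrapolation and moment matching come from work on unseen species
\cite{VV,WY}, and the chi-square pretest follows \cite{ADK}. The lower bound
tracks an overlap as in \cite{Ambainis}, purifies the oracle as in
\cite{Zhandry}, and exploits the freedom in that purification as in quantum
metrology \cite{DM}.

The results have limits. They concern copies and classical accesses rather than
gates, and unlike the tests of \cite{HPS,CLS,CB,GHO} the algorithms use entangling
operations. The lower bounds treat the amplitude routine as a classical black
box, so they do not apply to methods that exploit its internal structure or run
it in superposition.

\section{Results}

Write $p_x=|\tau_x|^2$, $q_x=\bra x\rho\ket x$ and $I=1-F$. The state $\rho$ may be
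mixed. A procedure knows $d$ and may use at most
\begin{itemize}
\item $N$ \emph{copies} of $\rho$;
\item $Q$ \emph{queries}, each returning $\tau_x$ for a classically chosen $x$;
\item $M$ \emph{samples}, each returning $(x,\tau_x)$ with $x$ drawn from $p$.
\end{itemize}
It has no other access to the target, and its total cost is $T=N+Q+M$. The case
$M=0$ is that of amplitudes alone. To \emph{estimate $F$ to precision $\epsilon$}
means to be within $\epsilon$ with probability at least $2/3$. Amplitudes are
exact, and they are normalized except in Section~\ref{sec:norm}. The symbols $c$
and $C$ denote positive absolute constants.

\subsection{The Algorithm}

There are three versions. Each extracts from one copy a snippet of dimension
$m\ge2$. In the \emph{basic version} $m$ is a power of two, and one round is as
follows.
\begin{enumerate}
\item Prepare $\log_2m$ ancilla qubits in the state $m^{-1/2}\sum_j\ket j$.
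\item Draw a uniformly random binary matrix $V$ of size $n\times\log_2m$. Apply
$\ket x\ket j\mapsto\ket{x\oplus Vj}\ket j$ to $\rho$ and the ancillas.
\item Measure the $n$ data qubits, obtaining $z$. Set $x_j=z\oplus Vj$.
\item Query these $m$ labels and form $\ket t=\sum_j(\tau_{x_j}/\alpha_{x_j})\ket j$,
where $\alpha_x=d^{-1/2}$.
\item On the ancillas, measure one of the observables
\begin{equation}
Y=\frac{\|t\|^2\id-\ket t\bra t}{m-1},\qquad
X=\frac{\ket t\bra t-\sum_j|t_j|^2\ket j\bra j}{m-1}.
\end{equation}
\end{enumerate}
The outcome of $Y$ estimates $I$, and that of $X$ estimates $F$. The second has
the advantage that $\tau$ can be replaced by a vector of unknown norm. Step 2 takes
$\frac12n\log_2m$ controlled-NOT gates on average. Measuring $Y$ amounts to
projecting the ancillas onto one known state.

The \emph{general version} uses a known auxiliary state $\alpha$ with
$a_x=|\alpha_x|^2>0$ for all $x$, and allows any integer $m\ge2$. Put $\rho$ in the
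first of $m$ registers and $\alpha$ in the others. In place of steps 2 and 3, swap
the first and $j$th registers controlled on the ancilla state $\ket j$, and measure
all $m$ registers to obtain $x_1,\dots,x_m$. For $m=2$, these two ways of
extracting a snippet are those of \cite{Bennink}.

The \emph{filtered version} is meant for concentrated targets. Choose a threshold
$\theta>0$ and let $H=\{x:p_x>\theta\}$, so that $|H|\le1/\theta$. Write
$\tau=\tv+\tl$, where $\tv$ is the restriction of $\tau$ to $H$.
\begin{enumerate}
\item Build an explicit sparse vector $\xi$ to stand in for $\tv$, using either
samples or measurements of $\rho$ (Section~\ref{sec:upper}). Let
$\Lambda=1+\|\xi\|^2$.
\item Apply to each further copy a filter whose Kraus operator on success is
\begin{equation}
G=\Lambda^{-1/2}\big(\ket0\otimes\id+\ket1\otimes\ket{+^n}\bra\xi\big),
\end{equation}
where $\ket{+^n}$ is the uniform superposition.
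\item On failure, record $0$ and make no queries. On success, run the basic
version on the $n+1$ qubits with $\tau$ replaced by
\begin{equation}
\ket\varphi=\ket0\ket{\tl}+\ket1\ket{+^n},
\end{equation}
and record $\Lambda X$. Output the average of the records.
\end{enumerate}
The vector $\varphi$ has no large entries, and each entry costs at most one query.
The method works because $\xi$ need not be close to $\tv$ in norm. It suffices
that their difference has little overlap with $\rho$.

\subsection{Performance}

\subsubsection{Cost for Anticoncentrated Targets}

Let $r_x$ be the diagonal entries of
$(\id-\ket\tau\bra\tau)\rho(\id-\ket\tau\bra\tau)$. They sum to $I$ and describe
where the error lies. Define
\begin{equation}
\Gamma=\sum_x\frac{p_x(r_x+Ip_x)}{a_x},
\end{equation}
with $a_x=1/d$ in the basic version.

\begin{theorem}\label{thm:var}
Run $N$ rounds of the basic or general version, using $Q=mN$ queries. Let
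$\tilde F$ be one minus the average outcome of $Y$. For every $\rho$ and $\tau$,
$\tilde F$ is unbiased and
\begin{equation}\label{eq:var}
\Var\tilde F=\frac1N\left(F(1-F)+\frac{\Gamma-I}{m-1}\right).
\end{equation}
\end{theorem}

The first term is the variance of a direct projective measurement onto $\tau$.
The second is of order $\Gamma/Q$, so it can be reduced without more copies.

For comparison, the variance of EVAQS is $2\Gamma/N$ to lowest order in $I$
\cite{Bennink}. It reaches variance $\epsilon^2$ with $2\Gamma/\epsilon^2$ copies
and $4\Gamma/\epsilon^2$ queries. Suppose $I>0$ and put $g=\Gamma/I$, so that
$1\le\sum_xp_x^2/a_x\le g\le2\max_x(p_x/a_x)$. If $g\le m\le2g$, then
eq.~(\ref{eq:var}) gives variance at most $\epsilon^2$ with (up to rounding)
\begin{equation}
N=\frac{2(1-F)}{\epsilon^2},\qquad Q\le\frac{4\Gamma}{\epsilon^2}.
\end{equation}
Thus the number of copies falls by the factor $g$. For the errors considered in
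\cite{Bennink}, $g\approx2d\pc$ in the basic version. When nothing is known about
the error, any $m\ge2\max_x(p_x/a_x)$ guarantees the same copy count.

\subsubsection{Cost for Arbitrary Targets}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon<1$. Under any one of the following conditions, a procedure that
handles one copy at a time estimates $F$ to precision $\epsilon$ for all $\rho$
and $\tau$:
\begin{enumerate}
\item[(a)] $M=0$, $\;N,Q\ge C\epsilon^{-2}$, and $NQ\ge Cd\epsilon^{-2}$;
\item[(b)] $N,Q,M\ge C\epsilon^{-2}$ and $NQM\ge Cd\epsilon^{-4}$;
\item[(c)] $M=0$, $\;Q\ge N\ge C\epsilon^{-5}$, and $NQ\ln N\ge Cd\epsilon^{-4}$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(d)] For fixed $\epsilon$, the cases $F=1$ and $F\le1-\epsilon$ can be
distinguished with probability $2/3$ using $M=0$ and $N,Q=O(d^{1/3})$.
\end{enumerate}
\end{theorem}

Particular targets can be much cheaper. If at most $h$ probabilities are known to
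exceed $\theta$, the proof of (c) gives an estimate with $M=0$ and
$T=O((1+h+d\theta)/\epsilon^2)$. A superposition of a sparse state and a state
with uniform magnitudes can therefore be verified at polynomial cost, even though
its $d\pc$ may be exponentially large.

\subsubsection{Optimality}

Call a target \emph{$s$-flat} if it has $s$ nonzero amplitudes, all of equal
magnitude. Then $d\pc=d/s$. The next theorem covers all procedures, including
those that keep every copy in quantum memory and interleave joint measurements
with queries. It holds even if $\rho$ is promised to be pure.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le0.49$ and $N,Q\ge\epsilon^{-2}$. Put
$S=N\big(\epsilon^2M+\ln(2+\epsilon^2N)\big)$.
\begin{enumerate}
\item[(a)] Let $s$ be a power of two with $CS\le s\le d$. Estimating $F$ to
precision $\epsilon$ for all $s$-flat targets requires $Q\ge cd/(s\epsilon^2)$.
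\item[(b)] Estimating $F$ to precision $\epsilon$ for all targets requires
\begin{equation}\label{eq:tradeoff}
NQ\big(\epsilon^2M+\ln(2+\epsilon^2N)\big)\ge cd/\epsilon^2.
\end{equation}
With $\epsilon=0.49$, this is also required for distinguishing $F\ge0.99$ from
$F\le0.01$ with probability $2/3$.
\item[(c)] Without any assumption on $N$ and $Q$, distinguishing $F=1$ from
$F\le0.01$ with probability $2/3$ requires $T\ge cd^{1/3}$.
\end{enumerate}
\end{theorem}

By part (a), the factor $d\pc$ that Theorem~\ref{thm:var} removes from the copies
cannot also be removed from the queries. Part (b) matches
Theorem~\ref{thm:upper}(b) whenever $\epsilon^2M\ge\ln(2+\epsilon^2N)$. It matches
Theorem~\ref{thm:upper}(c) at fixed $\epsilon$, and Theorem~\ref{thm:upper}(a) up
to the logarithm.

Table~\ref{tab} lists the resulting total costs. Its upper bounds follow by
dividing the budget equally among the available resources. For the lower bounds
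on estimation, increase $N$ and $Q$ to $T'=\max(T,\lceil\epsilon^{-2}\rceil)$ and
use $M\le T'$ or $M=0$ in (\ref{eq:tradeoff}). Once $\epsilon^2d$ exceeds a large
constant, that inequality forces $T'=T$ and gives the stated rates. Note that with
amplitudes alone, tolerating one percent of infidelity raises the exponent from
$1/3$ to $1/2$.

\begin{table}[h]
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Task & Amplitudes only & Amplitudes and samples\\
\hline
Estimate $F$, fixed $\epsilon$ & $\Theta(\sqrt{d/\log d})$ & $\Theta(d^{1/3})$\\
Estimate $F$, any $\epsilon$ & $\tilde\Theta(\sqrt d/\epsilon)$ &
$\Theta(d^{1/3}\epsilon^{-4/3})$\\
$F=1$ or $F\le1-\epsilon$, fixed $\epsilon$ & $\Theta(d^{1/3})$ & $\Theta(d^{1/3})$\\
\hline
\end{tabular}
\caption{\label{tab}Optimal worst-case total cost for $\epsilon\le0.49$ and
$d\ge C\epsilon^{-2}$. The tilde hides a gap of at most $O(\sqrt{\log d})$.}
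\end{table}

\subsubsection{Robustness to Unknown Normalization}\label{sec:norm}

EVAQS accepts amplitudes $\tau'_x=\nu\tau_x$ with $\nu$ unknown, and so does the
estimator of Theorem~\ref{thm:var}. The outcome of $Y$ is multiplied by
$|\nu|^2$, which is the mean of $|\tau'_x|^2/a_x$ for $x$ drawn from $a$. Another
$Q$ queries estimate this mean with relative variance at most $g/Q$, which is at
most $1/N$ when $m\ge g$. Dividing by the estimate adds an error of order
$I/\sqrt N$, which is within the error $O(\sqrt{I/N})$ already allowed.

The estimation costs in the last column of Table~\ref{tab} also survive. Beretta
and T\v{e}tek \cite{BT} show that a sum of $d$ nonnegative weights can be found
within a factor $1\pm\epsilon$, with any fixed confidence, from
$O(d^{1/3}\epsilon^{-4/3})$ uniform and weight-proportional samples. This fixes
$|\nu|$, and the phase of $\nu$ is irrelevant. The remaining error multiplies
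$\tl$, $\xi$ and $\theta$ in the proof of Theorem~\ref{thm:upper}(b) by scalars
$1+O(\epsilon)$, and so shifts the estimated quantity by $O(\epsilon)$.

Without samples, normalization or a promise on the target, $\Omega(d)$ queries are
necessary. To see this, let $\rho$ be the uniform superposition, and let $\tau'$ be
constant except possibly for one enormous entry at a random position.

\section{Methods}

\subsection{Proof of Correctness}

In the general version, the Kraus operator from $\rho$ to the ancillas for the
outcome $x_1,\dots,x_m$ is
\[
\Big(\prod_i\alpha_{x_i}\Big)\frac1{\sqrt m}\sum_j\frac{\ket j\bra{x_j}}{\alpha_{x_j}}.
\]
In the basic version, given $V$, the Kraus operator for the outcome $z$ is
$m^{-1/2}\sum_j\ket j\bra{x_j}$. In both cases the outcome of an observable $O$
chosen from the labels therefore has moments
\begin{equation}\label{eq:moments}
\E\,O^l=\big\langle\Tr(O^l\sigma)\big\rangle_0,\qquad
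\sigma_{ij}=\frac{\rho_{x_ix_j}}{m\,\alpha_{x_i}\alpha_{x_j}^*}\qquad(l=1,2).
\end{equation}
Here $\langle\cdot\rangle_0$ averages over independent labels with law $a$ in the
general version, and over uniform $z$ and $V$ in the basic version. Under this
average, labels with up to three distinct indices are independent with law $a$.
In the basic version this holds because up to three distinct vectors $(1,j)$ are
linearly independent over $\mathbb F_2$. Nothing else about the labels will be
used.

Define $c_{xy}=p_xq_y+p_yq_x-2\operatorname{Re}(\tau_x^*\rho_{xy}\tau_y)$. Since
$r_x=q_x-2\operatorname{Re}(\tau_x^*\bra x\rho\ket\tau)+Fp_x$, we have
\begin{equation}\label{eq:csum}
\sum_yc_{xy}=r_x+Ip_x,\qquad\sum_{x,y}c_{xy}=2I.
\end{equation}
Expanding $\|t\|^2\Tr\sigma-\bra t\sigma\ket t$ gives
\begin{equation}\label{eq:Y}
\Tr(Y\sigma)=\frac1{m(m-1)}\sum_{i<j}\frac{c_{x_ix_j}}{a_{x_i}a_{x_j}}.
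\end{equation}
Each summand averages to $2I$, so $\E Y=I$.

For $X$, replace $\tau$ by any vector $\varphi$ and put
$\ket{\varphi^{(i)}}=(\varphi_{x_i}/a_{x_i})\ket{x_i}$. This vector averages to
$\ket\varphi$, and
$\Tr(X\sigma)=\frac1{m(m-1)}\sum_{i\ne j}\bra{\varphi^{(i)}}\rho\ket{\varphi^{(j)}}$.
Hence
\begin{equation}\label{eq:X1}
\E X=\bra\varphi\rho\ket\varphi.
\end{equation}

\subsection{Derivation of the Variance}

We have $Y^2=\|t\|^2Y/(m-1)$ with $\|t\|^2=\sum_lp_{x_l}/a_{x_l}$. Multiply one
summand of (\ref{eq:Y}) by $\|t\|^2$ and average. By (\ref{eq:csum}), each of the
$m-2$ indices $l\notin\{i,j\}$ contributes $2I$, and each of the other two
contributes $\Gamma$. Thus
\[
\E Y^2=\frac{(m-2)I+\Gamma}{m-1}=I+\frac{\Gamma-I}{m-1}.
\]
Subtracting $I^2$ proves Theorem~\ref{thm:var}.

Similarly,
\[
\Tr(X^2\sigma)=\sum_l\bra lX\sigma X\ket l
=\frac1{m(m-1)^2}\sum_l|t_l|^2\sum_{i,j\ne l}\bra{\varphi^{(i)}}\rho\ket{\varphi^{(j)}}.
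\]
In each term $|t_l|^2$ is independent of the other factor and averages to
$\|\varphi\|^2$. Separating $i\ne j$ from $i=j$ yields
\begin{equation}\label{eq:X2}
\E X^2\le\|\varphi\|^2\left(\bra\varphi\rho\ket\varphi
+\frac1{m-1}\sum_x\frac{|\varphi_x|^2\rho_{xx}}{a_x}\right).
\end{equation}
By linearity, (\ref{eq:X1}) and (\ref{eq:X2}) also hold for the subnormalized output
of a filter, with $X=0$ recorded on failure.

\subsection{Derivation of the Upper Bounds}\label{sec:upper}

\subsubsection{Proof of Theorem \ref{thm:upper}(a)}

Here the auxiliary state is learned from $\rho$. Measure $N_0=\lfloor N/2\rfloor$
copies in the computational basis, obtaining counts $n_x$. Set
$a_x=(n_x+1)/(N_0+d)$ and $\alpha_x=\sqrt{a_x}$. For a binomial count,
\[
\E\frac{q_x}{n_x+1}=\frac{1-(1-q_x)^{N_0+1}}{N_0+1},\qquad\text{so}\qquad
\E\sum_x\frac{p_xq_x}{a_x}\le\frac{N_0+d}{N_0+1}\le1+\frac{2d}N.
\]
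Run $N_1=\lfloor\min(N,Q)/2\rfloor$ rounds of the general version with
$m=\lfloor Q/N_1\rfloor\ge2$, and average the outcomes of $X$. Note that
$N_1(m-1)\ge N_1(m+1)/3\ge Q/3$. The average is unbiased for every $\alpha$. By
(\ref{eq:X2}), its mean square error is at most
\[
\frac1{N_1}+\frac3Q+\frac{6d}{NQ}.
\]
This is below $\epsilon^2/3$ for large $C$, and Markov's inequality completes the
proof.

\subsubsection{Analysis of the Filter}

Define the seminorm $\|v\|_\rho=\bra v\rho\ket v^{1/2}$, which is at most $\|v\|$.

\begin{lemma}\label{lem:filter}
The filtered version can be run with $O(\Lambda/\epsilon^2)$ copies and
$O((1+d\theta)/\epsilon^2)$ queries, not counting the construction of $\xi$, so
that the following holds. If $\|\xi-\tv\|_\rho\le\epsilon/6$, the output is within
$\epsilon$ of $F$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
The filter is physical because $G^\dagger G=(\id+\ket\xi\bra\xi)/\Lambda\le\id$. Let
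$\rho'=G\rho G^\dagger$. Since $G^\dagger\varphi=(\tl+\xi)/\sqrt\Lambda$,
eq.~(\ref{eq:X1}) shows that each record has mean
\[
F'=\Lambda\bra\varphi\rho'\ket\varphi=\|\tl+\xi\|_\rho^2.
\]
The triangle inequality gives $|\sqrt{F'}-\sqrt F|\le\epsilon/6$, so
$|F'-F|\le\epsilon/2$ and $F'\le2$. It also gives $\|\xi\|_\rho^2\le2$, so the filter
succeeds with probability $\Tr\rho'\le3/\Lambda$.

Let $m$ be the least power of two with $m-1\ge1+d\theta$. On $n+1$ qubits
$a_x=1/(2d)$, so $|\varphi_x|^2/a_x\le2(m-1)$. Also $\|\varphi\|^2\le2$. By
(\ref{eq:X2}), the second moment of a record is at most
$2\Lambda^2(2/\Lambda+6/\Lambda)=16\Lambda$. The average of
$N_1=\lceil1280\Lambda/\epsilon^2\rceil$ records is therefore within $\epsilon/2$
of $F'$ with probability at least $0.95$. The expected number of queries is at most
$3mN_1/\Lambda=O((1+d\theta)/\epsilon^2)$. Abort before exceeding twenty times this
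bound, which happens with probability at most $0.05$.
\end{proof}

For parts (b) and (c), take $\theta=c_0\epsilon^2Q/d$. Fix the absolute constant
$c_0$ so small that, for large $C$, Lemma~\ref{lem:filter} uses at most $Q/2$
queries. It remains to construct $\xi$.

\subsubsection{Proof of Theorem \ref{thm:upper}(b)}

From the samples $y_1,\dots,y_M$ form
\begin{equation}\label{eq:xi}
\ket\xi=\frac1M\sum_{i:\,y_i\in H}\frac{\ket{y_i}}{\tau_{y_i}^*}.
\end{equation}
This is an average of $M$ independent vectors with mean $\tv$. Hence
\[
\E\|\xi-\tv\|_\rho^2\le\frac1M\sum_{x\in H}q_x\le\frac1M,\qquad
\E\|\xi\|^2\le1+\frac{|H|}M\le1+\frac1{M\theta}.
\]
With probability at least $0.9$, neither quantity exceeds twenty times its bound.
Since $M\ge C\epsilon^{-2}$, Lemma~\ref{lem:filter} then applies. It uses
$O(\epsilon^{-2}+d/(\epsilon^4QM))$ copies, which is at most $N$ for large $C$. (Here
and below, the procedure aborts if it would exceed a budget.) The overall success
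probability is at least $0.8$.

\subsubsection{Proof of Theorem \ref{thm:upper}(c)}

Without samples, heavy labels are found by measuring $\rho$. Those seen rarely are
reweighted to compensate for those not seen. The weights come from the following
lemma, proved in Appendix~\ref{app:cheb}.

\begin{lemma}\label{lem:cheb}
For every odd $D\ge1$ there are real numbers $b_k$ with $b_0=1$, $|b_k|\le3^D/D$,
and $b_k=0$ for $k\ge D$, such that $\sqrt y\,|\E b_k|\le D^{-1/2}$ whenever $k$ is
Poisson with mean $y\ge0$.
\end{lemma}

Measure a Poisson number of copies, with mean $N_0$, in the computational basis.
The counts $n_x$ are independent and Poisson with means $N_0q_x$. Query every
observed label, and let $\xi_x=(1-b_{n_x})\tau_x$ on $H$ and $\xi_x=0$ elsewhere.
This vector is known explicitly, because it vanishes on unobserved labels. Also
$\Lambda\le1+(1+3^D)^2\le2\cdot9^D$.

Using $\|v\|_\rho\le\sum_x|v_x|\sqrt{q_x}$, the bias satisfies
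\[
\|\E\xi-\tv\|_\rho\le\sum_{x\in H}\sqrt{p_xq_x}\,|\E b_{n_x}|
\le\sum_{x\in H}\sqrt{\frac{p_x}{N_0D}}\le\sqrt{\frac{|H|}{N_0D}}.
\]
By independence, $\E\|\xi-\E\xi\|_\rho^2=\sum_{x\in H}p_xq_x\Var b_{n_x}$. Now
$N_0q_x\Pr(n_x<D)=\sum_{k\le D}k\Pr(n_x=k)\le D$, so $q_x\E b_{n_x}^2\le9^D/N_0$.
Altogether
\begin{equation}\label{eq:unseen}
\E\|\xi-\tv\|_\rho^2\le\frac{|H|}{N_0D}+\frac{9^D}{N_0}.
\end{equation}

Take $N_0=N/4$. Except with probability $4/N$, this stage uses at most $N/2$ copies
and $Q/2$ queries. Let $D$ be the largest odd integer not exceeding $\frac14\ln N$,
so that $9^D\le N^{0.55}$. The right side of (\ref{eq:unseen}) is
\[
O\!\left(\frac d{\epsilon^2QN\ln N}+N^{-0.45}\right),
\]
which is at most $\epsilon^2/720$ for large $C$. The hypothesis of
Lemma~\ref{lem:filter} then holds with probability at least $0.95$, and the lemma
uses $O(N^{0.55}/\epsilon^2)\le N/2$ copies. This proves (c).

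If $|H|\le h$ is known for some given $\theta$, take instead $D=1$ and
$N_0=720(h+9)/\epsilon^2$. This gives the cost stated after
Theorem~\ref{thm:upper}. Part (d) is proved in Appendix~\ref{app:cert}.

\subsection{Derivation of the Lower Bounds}

The idea is to hide the support of the target and randomize its phases. The copies
then have the same average state under two hypotheses with different fidelities.
A query can be represented as a measurement on a system purifying that state, and
the measurements under the two hypotheses are nearly equal.

\subsubsection{The Hard Instances}

Let $d=s\kappa$ with $\kappa\ge2$ a power of two. Label the basis by a block
$i\in\{1,\dots,s\}$ and a position $j\in\{1,\dots,\kappa\}$. Let $N\ge1$ and
$\lambda=10N/s$. Fix an integer $K\ge1$ and a bounded real random variable $u$ with
$|u|\ge1$ and
\begin{equation}\label{eq:odd}
\E\big[u^le^{-\lambda u^2}\big]=0\quad\text{for all odd $l$ with $3\le l<2K$.}
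\end{equation}
For an angle $\beta$, the ensemble $\mathcal E_\beta$ is defined as follows. For each
block draw independently a uniform position $j_i$, a uniform phase $\phi_i$, a copy
$u_i$ of $u$, and a sign $v_i=\pm1$ with mean $\cos\beta$. Let
$\rho=\ket\mu\bra\mu$, where
\[
\ket\tau=\frac1{\sqrt s}\sum_ie^{\mathrm i\phi_i}\ket{i,j_i},\qquad
\ket\mu\propto\sum_iv_iu_ie^{\mathrm i\phi_i}\ket{i,j_i}.
\]
The target is $s$-flat, and
\begin{equation}\label{eq:Fhard}
F=\Big(\frac1s\sum_iv_iu_i\Big)^2\Big/\Big(\frac1s\sum_iu_i^2\Big).
\end{equation}
Finally, let $w_k=\E[e^{-\lambda u^2}(\lambda u^2)^k/k!]$ for $k\ge0$.

\begin{lemma}\label{lem:main}
Let $\Delta=|\beta_1-\beta_0|$. For any procedure using $N$ copies, $Q$ queries and
$M$ samples, the output distributions under $\mathcal E_{\beta_0}$ and
$\mathcal E_{\beta_1}$ have total variation distance at most $0.04+\Delta\sqrt B$,
where
\begin{equation}\label{eq:B}
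B=M\lambda\,\E u^2+\frac{4Q}\kappa+s\sum_{k>K}w_k.
\end{equation}
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem:main}}

\emph{Step 1: making the blocks independent.} Replace the copies by a coherent
state of $d$ bosonic modes, with amplitude $\sqrt\lambda\,v_iu_ie^{\mathrm i\phi_i}$
in mode $(i,j_i)$ and vacuum elsewhere. If the total particle number is measured to
be $N'$, the remaining state is $\ket\mu^{\otimes N'}$. The number $N'$ is Poisson
with mean at least $10N$, so $\Pr(N'<N)\le2^N\E2^{-N'}\le(2e^{-5})^N<0.02$. It thus
suffices to prove the bound $\Delta\sqrt B$ for procedures given the coherent state.

A sample consists of a uniformly random block and its pair $(j_i,\phi_i)$. The
sampled block indices are independent of the instance. Fix them, and reveal their
pairs at the outset. Call a block \emph{closed} once its pair has been revealed, and
\emph{open} otherwise.

\emph{Step 2: purifying a block.} Let $\ket{j,k}$ denote $k$ particles in position
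$j$ and none elsewhere in the block, with $\ket{j,0}=\ket0$ the vacuum. In the real
space $L^2$ of the law of $u$, define unit vectors
\[
f_k(u)=e^{-\lambda u^2/2}(\sqrt\lambda\,u)^k/\sqrt{k!\,w_k}.
\]
For the hypothesis $b\in\{0,1\}$, let $g_k^b=f_k\otimes(1,0)$ for even $k$ and
$g_k^b=f_k\otimes(\cos\beta_b,\sin\beta_b)$ for odd $k$. Then
$\braket{g_l^b}{g_k^b}=\braket{f_l}{f_k}\,\E v^{k+l}$. Consequently
\begin{equation}
\ket{\psi^b_{j\phi}}=\sum_{k\ge0}\sqrt{w_k/\kappa}\;e^{\mathrm ik\phi}\ket{j,k}\ket{g_k^b}
\end{equation}
purifies the state of the block given $(j,\phi)$, weighted by the probability
$1/\kappa$ of $j$. The second register is hidden from the procedure.

For a sampled block, the overlap of the two normalized purifications is
\begin{equation}\label{eq:sampled}
1-(1-\cos\Delta)\sum_{k\text{ odd}}w_k\ \ge\ 1-\tfrac12\Delta^2\lambda\,\E u^2,
\end{equation}
because $\sum_kkw_k=\lambda\E u^2$.

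For all other blocks a different purification is better. Let $\Pi$ project onto the
span of the $f_k$ with $k$ odd and $k\le K$. By (\ref{eq:odd}), $\Pi f_l=0$ for even
$l$ with $2\le l\le K$. Let $\mathcal R$ be the plane rotation through
$\beta_0-\beta_1$. Replace every $g_k^1$ by $Ug_k^1$, where
$U=\Pi\otimes\mathcal R+(\id-\Pi)\otimes\id$ is orthogonal. The difference
$g_k^1-g_k^0$ now has norm at most $\Delta\|\Pi f_k\|$ for even $k$, and at most
$\Delta\|(\id-\Pi)f_k\|$ for odd $k$. Hence the numbers
$\zeta_k=1-\braket{g_k^0}{g_k^1}=\frac12\|g_k^1-g_k^0\|^2$ satisfy
\begin{equation}\label{eq:zeta}
\zeta_k=0\quad(1\le k\le K),\qquad0\le\zeta_k\le\Delta^2/2\quad(\text{all }k).
\end{equation}

Now consider an open block whose position is known to lie in a set $R$. Averaging
over the phase removes all coherence between particle numbers. Its state, weighted
by the probability $|R|/\kappa$, is purified under \emph{both} hypotheses by
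\begin{equation}
\ket{\psi_R}=\sqrt{|R|w_0/\kappa}\,\ket0\ket0
+\sum_{j\in R,\,k\ge1}\sqrt{w_k/\kappa}\,\ket{j,k}\ket{j,k}.
\end{equation}
Initially $R$ contains all $\kappa$ positions.

\emph{Step 3: queries as measurements.} Ignore queries whose answers are already
known. Any other query names a position $j'\in R$ of an open block. Set $J=\{j'\}$
if $|R|>\kappa/2$, and $J=R$ otherwise. Reveal $(j,\phi)$ if the hidden position $j$
lies in $J$, and otherwise answer ``no''. This gives the procedure at least what it
asked for. Put $\delta=|J|/|R|$. Queries of the first kind have $\delta\le2/\kappa$.
A query of the second kind closes the block and is preceded by $\kappa/2$ queries to
that block. So along every run
\begin{equation}\label{eq:delta}
\sum\delta\le4Q/\kappa.
\end{equation}

On the hidden register of the block define
\begin{align*}
W_{\rm no}&=\sqrt{1-\delta}\,\ket0\bra0+\sum_{j\notin J,\,k\ge1}\ket{j,k}\bra{j,k},\\
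W^b_{j\phi}&=|R|^{-1/2}\ket{g_0^b}\bra0+\sum_{k\ge1}e^{\mathrm ik\phi}\ket{g_k^b}\bra{j,k}
\qquad(j\in J).
\end{align*}
The last series, applied to any vector, converges in $L^2(\mathrm d\phi)$. Direct
substitution gives $W_{\rm no}\psi_R=\psi_{R\setminus J}$ and
$W^b_{j\phi}\psi_R=\psi^b_{j\phi}$. Integrating over the phase gives
\begin{equation}\label{eq:kraus}
W_{\rm no}^\dagger W_{\rm no}+\sum_{j\in J}\int\frac{\mathrm d\phi}{2\pi}\,
(W^b_{j\phi})^\dagger W^{b'}_{j\phi}
=\begin{cases}\id&b=b',\\ \id-\mathcal D&b\ne b',\end{cases}
\end{equation}
where $\mathcal D=\delta\zeta_0\ket0\bra0+\sum_{j\in J,\,k\ge1}\zeta_k\ket{j,k}\bra{j,k}$.
By (\ref{eq:zeta}),
\begin{equation}\label{eq:defect}
0\le\mathcal D\le\tfrac12\Delta^2(\delta\id+P_J),\qquad
P_J=\sum_{j\in J,\,k>K}\ket{j,k}\bra{j,k}.
\end{equation}

Thus for each $b$ these operators form a measurement, and answering queries with it
reproduces the true experiment. Indeed, it commutes with the operations of the
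procedure. For any sequence of answers it produces the product of the vectors
$\psi_R$ and $\psi^b_{j\phi}$, which purifies the input state averaged over the
instances consistent with those answers, with the correct weight.

\emph{Step 4: tracking the overlap.} Refine each operation of the procedure into
single Kraus operators. Let the history $\omega$ record their indices, the queries
and the answers. Let $\Psi_b(\omega)$ be the unnormalized joint vector of the
procedure and the hidden registers, and define
\[
\Omega=\sum_\omega\braket{\Psi_0(\omega)}{\Psi_1(\omega)},
\]
where the sum includes integration over revealed phases. By (\ref{eq:sampled}),
initially $|1-\Omega|\le\frac12\Delta^2M\lambda\E u^2$. Operations of the procedure
leave $\Omega$ unchanged. By (\ref{eq:kraus}), a query changes it in magnitude by
\begin{align*}
\Big|\sum_\omega\bra{\Psi_0(\omega)}\mathcal D\ket{\Psi_1(\omega)}\Big|
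&\le\frac12\sum_{b,\omega}\bra{\Psi_b(\omega)}\mathcal D\ket{\Psi_b(\omega)}\\
&\le\frac{\Delta^2}4\sum_b\big(\langle\delta\rangle_b+\langle P_J\rangle_b\big),
\end{align*}
using (\ref{eq:defect}). Here $\mathcal D$, $\delta$ and $P_J$ depend on $\omega$, and
$\langle\cdot\rangle_b$ is the expectation under hypothesis $b$ just before the query.

Summed over all queries, $\langle\delta\rangle_b$ is at most $4Q/\kappa$ by
(\ref{eq:delta}). For the other term, consider the observable that counts open
blocks whose hidden register has $k>K$. Its expectation starts at no more than
$s\sum_{k>K}w_k$ and is unaffected by the procedure's operations. By the form of
$W_{\rm no}$, a query lowers it by exactly $\langle P_J\rangle_b$. It stays
nonnegative, so the sum of $\langle P_J\rangle_b$ over all queries is at most
$s\sum_{k>K}w_k$.

At the end, therefore, $|1-\Omega|\le\Delta^2B/2$. The vectors
$\bigoplus_\omega\Psi_b(\omega)$ are unit vectors with overlap $\Omega$, so the two
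distributions of histories are within total variation distance
$\sqrt{1-|\Omega|^2}\le\Delta\sqrt B$. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

Appendix~\ref{app:moment} supplies the following choice of $u$.

\begin{lemma}\label{lem:moment}
Let $K\ge1$, $L=10^4K$ and $0<\lambda\le K/L^2$. There is a real random variable $u$
satisfying (\ref{eq:odd}) with $1\le|u|\le L$, $\E u^2\le2$, and
$F_*\equiv(\E u)^2/\E u^2\ge0.996$.
\end{lemma}

(a) The case $s=d$ follows from $Q\ge\epsilon^{-2}$, so let $s\le d/2$. Put
$y=\epsilon^2s$, $z=\epsilon^2N\ge1$ and $K=\lceil4\ln y\rceil$. The hypothesis gives
$y\ge Cz\ln(2+z)$. Since $y/\ln y$ increases for $y>e$, it follows that
$y/\ln y\ge Cz/(2+\log_2C)$. Hence the three quantities
\[
\lambda K=10zK/y,\qquad K^2/y,\qquad\epsilon^2M\lambda\le10/C
\]
are uniformly as small as we wish when $C$ is large.

In particular $\lambda L^2\le K/4$, so Lemma~\ref{lem:moment} applies. A Poisson
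variable with mean at most $K/4$ exceeds $K$ with probability at most
$e^{-K+(e-1)K/4}\le e^{-K/2}\le y^{-2}$. Substituting in (\ref{eq:B}) and using
$y\ge C$,
\begin{equation}\label{eq:Bfinal}
\epsilon^2B\le\frac{21}C+\frac{4\epsilon^2Qs}d.
\end{equation}

The two averages in (\ref{eq:Fhard}) have variances at most $2/s$ and $2L^2/s$, and
the denominator is at least $1$. Since $L^2/s=10^8\epsilon^2K^2/y$, Chebyshev's
inequality shows that for large $C$,
\[
|F-F_*\cos^2\beta|\le0.01\epsilon\quad\text{with probability at least }0.99.
\]
Choose $\beta_{0,1}=\pi/4\mp\Delta/2$ with $\Delta=\arcsin(2.04\epsilon)\le4\epsilon$.
The two values of $F_*\cos^2\beta$ differ by $F_*\sin\Delta\ge2.03\epsilon$ and have
midpoint $F_*/2$. A valid estimate therefore exceeds $F_*/2$ with probability at
least $0.66$ under one ensemble and at most $0.34$ under the other.
Lemma~\ref{lem:main} gives $4\epsilon\sqrt B\ge0.28$. For large $C$,
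(\ref{eq:Bfinal}) then yields $\epsilon^2Qs/d\ge c$.

(b) Let $s$ be the least power of two with $s\ge CS$, so that $s\le2CS$. If $s\le d$,
apply (a). Otherwise $2CS>d$, and $Q\ge\epsilon^{-2}$ already implies
(\ref{eq:tradeoff}). For the decision problem, repeat the argument with
$\epsilon=0.49$, $\beta_0=0$ and $\beta_1=\pi/2$. These ensembles give $F\ge0.99$ and
$F\le0.01$ respectively, each with probability at least $0.99$.

(c) We may assume $N\ge1$. Take $u=1$ and $K=1$, for which (\ref{eq:odd}) is vacuous.
Let $s$ be the least power of two with $s\ge CT^2$. If $s\ge d$ the claim is
immediate. Otherwise take $\beta_0=0$, which gives $F=1$, and $\beta_1=\pi/2$, which
gives $\E F=1/s$ and hence $F\le0.01$ with probability at least $0.99$. Since
$\sum_{k>1}w_k\le\lambda^2/2$, we have $B\le60T^2/s+4Ts/d\le60/C+8CT^3/d$.
Lemma~\ref{lem:main} requires $\frac\pi2\sqrt B\ge0.28$, so for large $C$ we obtain
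$T\ge cd^{1/3}$. \qed

\section{Conclusion}

For a target specified by its amplitudes, the price of concentration can be paid
in classical queries instead of copies, but it cannot be avoided. Comparing larger
snippets brings the number of copies within a constant factor of that of a direct
measurement of a high-fidelity state. Filtering extends the method to all pure
targets at the optimal total cost. At fixed precision the hardest targets have
support of order $d^{2/3}$ when samples are available, and of order
$\sqrt{d\log d}$ for estimation from amplitudes alone. These are states of
intermediate concentration of the kind singled out in \cite{Bennink}.
Theorem~\ref{thm:lower} also shows that efficient certification of every state, as
in \cite{GHO}, needs more than samples and amplitudes in one basis, whatever
measurements are allowed.

Three questions remain. With few or no samples, a logarithmic gap persists in the
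trade-off when $\epsilon\to0$ or $N\gg Q$. The filter requires a circuit whose size
grows with the support of $\xi$, so the total gate count can exceed $T$, and I have
not optimized it. Finally, the hard instances are unstructured, and they do not
decide whether thermal states of local spin glasses can be verified efficiently.

\begin{thebibliography}{99}
\bibitem{Bennink} R. Bennink, Efficient verification of anticoncentrated quantum
states, arXiv:2012.08463 (2020).
\bibitem{FL} S. T. Flammia and Y.-K. Liu, Direct fidelity estimation from few Pauli
measurements, Phys. Rev. Lett. \textbf{106}, 230501 (2011).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a
quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Park} G. Park, J. Chang, Y. Kim, Y. S. Teo, and H. Jeong, Sample- and
hardware-efficient fidelity estimation by stripping phase-dominated magic,
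arXiv:2602.09710 (2026).
\bibitem{HPS} H.-Y. Huang, J. Preskill, and M. Soleimanifar, Certifying almost all
quantum states with few single-qubit measurements, Nat. Phys. \textbf{21}, 1834 (2025).
\bibitem{CLSW} A. Coladangelo, J. Li, J. Slote, and E. Wu, The power of two bases:
robust and copy-optimal certification of nearly all quantum states with few-qubit
measurements, arXiv:2602.11616 (2026).
\bibitem{CLS} A. Coladangelo, J. Li, and J. Slote, Robust quantum state certification
and uncertainty principles for total influence, arXiv:2607.27184 (2026).
\bibitem{CB} Y. Cao and G. Bai, Sharp transitions of copy complexity in local
certification of typical pure states, arXiv:2611.34742 (2026).
\bibitem{GHO} M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements suffice
to certify any quantum state, arXiv:2506.11355 (2025).
\bibitem{AS} S. Arunachalam and L. Schatzki, Distributed inner product estimation with
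limited quantum communication, arXiv:2410.12684 (2024).
\bibitem{VdN} M. Van den Nest, Simulating quantum computers with probabilistic methods,
Quantum Inf. Comput. \textbf{11}, 784 (2011).
\bibitem{Tang} E. Tang, A quantum-inspired classical algorithm for recommendation
systems, Proc. STOC (2019).
\bibitem{BT} L. Beretta and J. T\v{e}tek, Better sum estimation via weighted sampling,
arXiv:2110.14948 (2021).
\bibitem{VV} G. Valiant and P. Valiant, Estimating the unseen: an $n/\log(n)$-sample
estimator for entropy and support size, shown optimal via new CLTs, Proc. STOC (2011).
\bibitem{WY} Y. Wu and P. Yang, Chebyshev polynomials, moment matching, and optimal
estimation of the unseen, Ann. Statist. \textbf{47}, 857 (2019).
\bibitem{ADK} J. Acharya, C. Daskalakis, and G. Kamath, Optimal testing for properties
of distributions, Proc. NeurIPS (2015).
\bibitem{Ambainis} A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput.
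Syst. Sci. \textbf{64}, 750 (2002).
\bibitem{Zhandry} M. Zhandry, How to record quantum queries, and applications to
quantum indifferentiability, Proc. CRYPTO (2019).
\bibitem{DM} R. Demkowicz-Dobrza\'nski and L. Maccone, Using entanglement against noise
in quantum metrology, Phys. Rev. Lett. \textbf{113}, 250801 (2014).
\end{thebibliography}

\appendix

\section{Construction of the Extrapolation Weights}\label{app:cheb}

This appendix proves Lemma~\ref{lem:cheb}. Let $\mathsf T_D$ be the Chebyshev
polynomial of odd degree $D$, for which $|\mathsf T_D'(0)|=D$. Define $b_k$ by
\[
\sum_kb_k\frac{y^k}{k!}=\frac{\mathsf T_D(z)}{\mathsf T_D'(0)\,z},\qquad z=\sqrt{y/D}.
\]
The right side is a polynomial in $y$ of degree $(D-1)/2$ with constant term $1$.
The recurrence $\mathsf T_{l+1}=2z\mathsf T_l-\mathsf T_{l-1}$ shows that the
coefficients of $\mathsf T_D$ have magnitude at most $3^D$. Since $k!\le D^k$ for
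$k<D$, we get $|b_k|\le3^D/D$.

For $0\le z\le1$ we have $|\mathsf T_D(z)|\le1$. For $z\ge1$ we have
$|\mathsf T_D(z)|\le(2z)^D\le e^{Dz^2}=e^y$. Thus for a Poisson variable $k$ with
mean $y$,
\[
\sqrt y\,|\E b_k|=e^{-y}|\mathsf T_D(z)|/\sqrt D\le D^{-1/2}.
\]

\section{A Distribution with Vanishing Odd Moments}\label{app:moment}

This appendix proves Lemma~\ref{lem:moment}. Let $\gamma=10^{-3}$ and
$A=\{u:1\le|u|\le L\}$. Suppose $P$ is a real odd polynomial of degree less than $2K$
with $|P(u)|e^{-\lambda u^2}\le1$ on $A$. Put
\[
\tilde P(u)=P(u)(1-u^2/L^2)^K.
\]
On $[-L,L]$ the second factor is at most $e^{-Ku^2/L^2}\le e^{-\lambda u^2}$, so
$|\tilde P|\le1$ on $A$. Let $\|\tilde P\|$ be the maximum of $|\tilde P|$ on $[-L,L]$.
Bernstein's inequality for a polynomial of degree at most $4K$ states that
$|\tilde P'(u)|\le4K\|\tilde P\|/\sqrt{L^2-u^2}$. As $\tilde P(0)=0$, it gives
$|\tilde P|\le\frac12\gamma\|\tilde P\|$ on $[-1,1]$. The maximum is therefore attained
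on $A$, so $\|\tilde P\|\le1$ and $|P(1)|\le\frac12\gamma/(1-K/L^2)\le\gamma$.

It follows that the linear functional $P(u)e^{-\lambda u^2}\mapsto-P(1)e^{-\lambda}$
has norm at most $\gamma$ on a subspace of the continuous functions on $A$. By the
Hahn--Banach and Riesz theorems, it is represented by a signed measure $\varpi$ on $A$
of total variation at most $\gamma$. All functions in the subspace are odd. We may
therefore replace the negative part of $\varpi$ by positive mass at the reflected
points, and assume $\varpi\ge0$.

Let $u$ have the law $(\delta_1+u^{-2}\varpi)/Z$, where $\delta_1$ is the unit mass at
$1$ and $Z\in[1,1+\gamma]$ is the normalization. Taking $P=u^{l-2}$ proves
(\ref{eq:odd}). Moreover $\E u\ge(1-\gamma)/Z$ and $\E u^2\le(1+\gamma)/Z$, so
$F_*\ge(1-\gamma)^2/(1+\gamma)^2\ge0.996$.

\section{Certification without Samples}\label{app:cert}

This appendix proves Theorem~\ref{thm:upper}(d). If $F=1$, measuring $\rho$ produces
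samples of $p$, and these can be used in (\ref{eq:xi}). A pretest rejects the states
for which this substitution is unsafe.

Let $\theta=d^{-2/3}$, $\eta=\epsilon/36$ and $N_0=\lceil C_\epsilon d^{1/3}\rceil$,
where $C_\epsilon$ is large and depends only on $\epsilon$. Measure a Poisson number
of copies with mean $N_0$, obtaining counts $n_x$, and query the observed labels.
Abort if more than $2N_0$ copies are needed, which has probability at most $0.01$.
Define
\[
\Sigma=\sum_{x\in H}\frac{q_x^2}{p_x},\qquad
\chi=\sum_{x\in H}\frac{(q_x-p_x)^2}{p_x}=\Sigma-2q(H)+p(H),
\]
and note that $\Sigma\le\chi+2$. The three terms of $\chi$ have unbiased estimators:
\begin{itemize}
\item For $q(H)$ use $\sum_{x\in H}n_x/N_0$. Its variance is at most $1/N_0$.
\item For $p(H)$ use one minus the average of $d\,|\braket x{\tl}|^2$ over $N_0$
uniformly random queries $x$. Its variance is at most $d\theta/N_0\le1/C_\epsilon$.
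\item For $\Sigma$ use $\sum_{x\in H}n_x(n_x-1)/(N_0^2p_x)$. A Poisson variable $k$ with
mean $y$ has $\Var[k(k-1)]=4y^3+2y^2$, so the variance is
\[
\sum_{x\in H}\left(\frac{4q_x^3}{N_0p_x^2}+\frac{2q_x^2}{N_0^2p_x^2}\right)
\le\frac{4\Sigma^{3/2}}{N_0\sqrt\theta}+\frac{2\Sigma}{N_0^2\theta}
\le\frac{4\Sigma^{3/2}}{C_\epsilon}+\frac{2\Sigma}{C_\epsilon^2}.
\]
\end{itemize}
The resulting estimator $\tilde\chi$ has standard deviation
$O((1+\chi)/\sqrt{C_\epsilon})$. For large $C_\epsilon$, therefore,
$|\tilde\chi-\chi|<\frac12\max(\chi,\eta^2)$ with probability at least $0.99$. Reject if
$\tilde\chi>\eta^2/2$. With probability at least $0.99$, this pretest passes the exact
target and rejects any given state with $\chi\ge\eta^2$.

Next set $\xi_x=n_x/(N_0\tau_x^*)$ on $H$ and $\xi_x=0$ elsewhere. If $\chi<\eta^2$,
then $\Sigma\le3$ and
\[
\|\E\xi-\tv\|^2=\chi<\eta^2,\qquad
\E\|\xi-\E\xi\|_\rho^2=\frac\Sigma{N_0},\qquad
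\E\|\xi\|^2\le\Sigma+\frac1{N_0\theta}.
\]
So with probability at least $0.95$ we have $\|\xi-\tv\|_\rho\le2\eta=\epsilon/18$ and
$\Lambda=O(d^{1/3})$. Apply Lemma~\ref{lem:filter} with precision $\epsilon/3$, aborting
if $\Lambda$ exceeds this bound. For fixed $\epsilon$ this uses $O(d^{1/3})$ copies and
queries. Accept if the pretest is passed and the estimate exceeds $1-\epsilon/2$. By a
union bound, the decision is correct with probability at least $0.8$, both when $F=1$
and when $F\le1-\epsilon$.

\end{document}
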